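# A Sharp Stability Threshold for Sequential Double Machine Learning in the Cumulative Marginal Mean Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health (mHealth) studies often have as many time points as subjects, or more. In the cumulative marginal mean model of Guo, Cai, Wang and Zeng, the effect at each time is estimated by double machine learning (DML) after subtracting a carryover term built from all earlier estimates. Neyman orthogonality makes the earlier errors harmless over a fixed horizon. We determine what they do over a long one. With $n$ subjects and carryover that persists for order $n$ time points, the variance at time $t$ is an explicit function of $t/n$, and it has a sharp threshold. Below the threshold the variance saturates. Above it the variance grows exponentially at an explicit rate $\theta$, and consistency is lost at time $\theta^{-1}n\log n$. For a scalar effect without decay, the estimator is stable exactly when the propensity score explains less than half of the variance of treatment. Sandwich intervals and simultaneous bands keep their nominal coverage on both sides of the threshold. Adding a small multiple of the residual to the carryover update removes the threshold and restores the oracle variance at every polynomial horizon.

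## 1 Introduction

Digital interventions can be delivered several times a day, so the number of time points $T$ in an mHealth study need not be small relative to the number of subjects $n$. The HeartSteps trial analyzed 37 participants with about 210 decision points each (Klasnja et al., 2019). When treatments have lasting effects, a late outcome reflects a very large number of earlier treatments.

Guo et al. (2025) introduced the cumulative marginal mean (CUMM) model for such data. Each time point has its own effect $\beta_{0t}$, which is carried forward with a discount factor $\gamma\in(0,1]$. Their estimator subtracts the carryover implied by $\hat\beta_1,\dots,\hat\beta_{t-1}$ and then solves an orthogonal estimating equation (Chernozhukov et al., 2018) for $\hat\beta_t$. Every error is therefore passed on to all later steps. We ask how long this recursion can be run.

Existing theory does not answer this question. Guo et al. (2025) prove asymptotic normality for fixed $T$. Their large-$T$ theorem relies on uniform consistency of the fitted untreated mean, which itself contains all the earlier estimates. Lewis and Syrgkanis (2021) bound the error of a backward g-estimation recursion. Their upper bound is polynomial or exponential in the horizon according to the size of a population coupling between stages. In the CUMM recursion orthogonality makes that coupling zero, and the instability we find comes from sampling fluctuations alone. Shi and Dempsey (2025) let $T$ grow for a fixed-dimensional effect pooled over time, where no recursion occurs.

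The closest mathematical precedents lie outside causal inference. Viswanath and Trefethen (1998) showed that random triangular systems are exponentially ill conditioned. Lorenz et al. (2018) gave a sufficient condition for products of random oblique projections to contract, and the same balance between a linear gain and a quadratic loss underlies our threshold. Wang et al. (2017) derived deterministic limits for $n$-dimensional online algorithms over order $n$ steps. These works use independent inputs and have no estimated nuisance functions.

In this paper, we obtain the exact long-horizon variance of the sequential estimator, allowing serially dependent covariates and nonparametric nuisance estimates. We then locate the stability threshold and the time at which consistency fails. We also show that sandwich inference survives the failure, and we give a one-line modification that prevents it. No smoothness of $t\mapsto\beta_{0t}$ is assumed.

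Section 2 states the model and Section 3 describes the estimators. Section 4 contains the main results, Section 5 evaluates them in two designs, and Section 6 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Model

Subjects $i=1,\dots,n$ are independent and identically distributed. Subject $i$ belongs to a baseline stratum $Z_i\in\{1,\dots,G\}$, with $p_z=P(Z_i=z)>0$. At time $t$ we observe covariates $U_{it}$, which include $Z_i$, then a treatment $A_{it}\in\{0,1\}$, and then an outcome $Y_{it}$. The effect modifiers are $X_{it}=x(U_{it})\in\mathbb R^d$, with first coordinate one. Put $B_{it}=A_{it}X_{it}$.

We use the conditional form of the CUMM model, which is the form in which Guo et al. (2025) generate outcomes:

$$Y_{it}=g_0(Z_i)+\mu_{0t}(U_{it})+C_{it}+B_{it}^\top\beta_{0t}+W_{it},\qquad C_{it}=\sum_{k<t}\gamma^{t-k}B_{ik}^\top\beta_{0k}.\tag{1}$$

Here $C_{it}$ is the carryover, and $\gamma$ is known. Let $\mathcal F_t$ be generated by all the $Z_i$ and all $(U_{ik},A_{ik},W_{ik})$ with $k\le t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and all the $U_{it}$. Throughout, $L$ denotes a fixed large constant.

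**Condition 1.** For every $i$ and $t$:

(a) *Assignment.* $P(A_{it}=1\mid\mathcal G_t)=\pi_0(U_{it})\in[p_a,1-p_a]$, where $p_a>0$.

(b) *Noise.* Given $(\mathcal G_t,A_{it})$, the error $W_{it}$ has mean zero and variance $\sigma^2(U_{it},A_{it})\ge1/L$, and $\exp(W_{it}^2/L)$ has mean at most 2.

Past treatments may affect later covariates. We write $V_{it}=A_{it}-\pi_0(U_{it})$.

## 3 Estimation and Inference

Let $\mathbb P_n$ average over all subjects and $\mathbb P_{n,z}$ over stratum $z$. We omit the index $i$ in averages and in vectors indexed by subjects, so $B_t\beta$ has entries $B_{it}^\top\beta$. Let $\hat\pi_t$ be an estimated propensity score, let $\hat V_t=A_t-\hat\pi_t(U_t)$, and let $\mathcal M$ be a class of functions. Start from $\hat C_1=0$ and repeat three steps.

*Step 1.* Minimize $\mathbb P_n[(1-A_t)\{Y_t-\hat C_t-g(Z)-f(U_t)\}^2]$ over all functions $g$ and all $f\in\mathcal M$. Call the fitted sum $\hat\mu_t$.

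*Step 2.* Choose $\hat\beta_t$ so that the residual $\hat W_t=Y_t-\hat C_t-\hat\mu_t(U_t)-B_t\hat\beta_t$ satisfies $\mathbb P_n[\hat V_tX_t\hat W_t]=0$. If $\hat J_t=\mathbb P_n[A_t\hat V_tX_tX_t^\top]$ is singular, set $\hat\beta_t=0$.

*Step 3.* Update the carryover by

$$\hat C_{t+1}=\gamma\,(\hat C_t+B_t\hat\beta_t+\eta\hat W_t).\tag{2}$$

The choice $\eta=0$ gives the *sequential estimator* of Guo et al. (2025), with their preliminary estimate of $g_0$ absorbed into Step 1. We call the choice $\eta=n^{-1/2}$ the *feedback estimator*. Its extra term is the correction used in exponential smoothing (Muth, 1960). For both estimators the sandwich variance is

$$\hat\Sigma_t=\hat J_t^{-1}\,\mathbb P_n[\hat V_t^2\hat W_t^2X_tX_t^\top]\,\hat J_t^{-1}.$$

Let $\Pi$ subtract stratum means from a vector in $\mathbb R^n$. Step 1 absorbs such means, so the relevant carryover error is $D_t=\Pi(C_t-\hat C_t)$. Let $\mu_t^*$ be $g_0+\mu_{0t}$ plus the stratum mean of $C_t-\hat C_t$. Put $\Delta_t=\hat\mu_t-\mu_t^*$, $e_t=\hat\beta_t-\beta_{0t}$ and $\gamma'=\gamma(1-\eta)$.

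**Proposition 1.** *If $\hat J_t$ is invertible, then*

$$e_t=\hat J_t^{-1}\mathbb P_n[\hat V_tX_t(W_t+D_t-\Delta_t)],\tag{3}$$

$$D_{t+1}=\gamma'(D_t-\Pi B_te_t)-\gamma\eta\,\Pi(W_t-\Delta_t).\tag{4}$$

**Remark 1.** Apart from noise, discounting and centering, one sequential step sends $D$ to $D-B_t\hat J_t^{-1}\mathbb P_n[\hat V_tX_tD]$. This map is an oblique projection: the error is measured along $\hat V_tX_t$ but corrected along $A_tX_t$. It can therefore lengthen $D$ as well as shorten it.

## 4 Asymptotic Theory

We let $n\to\infty$ with $T\le n^L$. The law of $Z$ and $(U_t,A_t,W_t)_{t\ge1}$ is fixed, while $\gamma$, $\beta_{0t}$ and $\mu_{0t}$ may depend on $n$.

**Condition 2.**

(a) $|X_{it}|\le L$, and $E(X_{it}X_{it}^\top)$ is nonsingular.

(b) Given $Z_i=z$, every $U_{it}$ has the same law $\nu_z$. The law of $U_{i,t+k}$ given $\mathcal F_t$ is within $Le^{-k/L}$ of $\nu_{Z_i}$ in total variation.

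(c) The strata cannot be split into two nonempty groups whose supports of $X$ span subspaces with trivial intersection.

**Condition 3.** The class $\mathcal M$ is compact in the supremum norm and contains $\pi_0$, every $\mu_{0t}$ and every $\hat\pi_t$. Its covering numbers satisfy $\log N(\delta,\mathcal M,\|\cdot\|_\infty)\le L\delta^{-v}$ for some $v\in(0,2)$. Each $\hat\pi_t$ is $\mathcal F_t$-measurable. For some $c_0>0$, $\max_{t\le T}\|\hat\pi_t-\pi_0\|_\infty\le n^{-1/4-c_0}$ with probability tending to one.

**Condition 4.** Either $\gamma=e^{-\lambda/n}$ for a fixed $\lambda\ge0$, or $n(1-\gamma)\to\infty$. In the second case we write $\lambda=\infty$.

Condition 2(b) covers uniformly ergodic Markov covariates. If Condition 2(c) fails, the two groups share no effect parameter and can be fitted separately. Condition 3 allows bounded parametric classes and sufficiently smooth Hölder classes. The propensity score may be known or fitted to the data observed so far. Condition 4 includes $\gamma=1$ and every fixed $\gamma<1$. None of the conditions assumes that $\hat\mu_t$ or $\hat C_t$ is consistent.

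Define

$$J_z=E(V^2XX^\top\mid Z=z),\qquad K_z=\operatorname{Cov}(AX\mid Z=z),\qquad \Omega=E(V^2W^2XX^\top),$$

and put $J=\sum_zp_zJ_z$ and $d_z=\operatorname{tr}(J^{-1}J_z)>0$. For $q\in\mathbb R^G$ let

$$\Sigma(q)=J^{-1}\Big(\Omega+\sum_zp_zq_zJ_z\Big)J^{-1}.$$

Let $q(\tau)$ solve the linear system

$$\frac{dq_z}{d\tau}=\operatorname{tr}\{K_z\Sigma(q)\}-2(d_z+\lambda)\,q_z,\qquad q(0)=0,\tag{5}$$

with $q\equiv0$ if $\lambda=\infty$. Write $\Sigma_\tau=\Sigma(q(\tau))$. Then $\Sigma_0=J^{-1}\Omega J^{-1}$ is the fixed-horizon variance of Guo et al. (2025), which is also the variance when the true carryover is known.

In matrix form, (5) reads $dq/d\tau=(M-2\lambda I)q+b$, where

$$M_{zz'}=p_{z'}\operatorname{tr}(K_zJ^{-1}J_{z'}J^{-1})-2d_z1\{z=z'\},\qquad b_z=\operatorname{tr}(K_z\Sigma_0)>0.$$

Let $\kappa$ be the largest real eigenvalue of $M$, and define the *growth rate*

$$\theta=\kappa-2\lambda.$$

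Finally, let $Q_t$ have entries $Q_{zt}=\mathbb P_{n,z}D_t^2$.

**Theorem 1.** *Under Conditions 1–4 there is $c_1>0$ with the following property. If $\theta<0$ or $T\le n^{1+c_1}$, the sequential estimator satisfies*

$$\max_{t\le T}\frac{|Q_t-q(t/n)|}{1+|q(t/n)|}\overset{p}{\to}0,$$

*and, along every sequence $t=t_n\le T$,*

$$\Sigma_{t/n}^{-1/2}\,n^{1/2}(\hat\beta_t-\beta_{0t})\overset{d}{\to}N(0,I_d).$$

Thus the fixed-horizon variance remains correct if $t$ or the memory $1/(1-\gamma)$ is small relative to $n$. When neither is small, the sign of $\theta$ decides what happens. Below, $\asymp$ denotes two-sided bounds up to constants, in the positive semidefinite order for matrices.

**Theorem 2.** *Under Conditions 1–4 with $\lambda<\infty$, the sequential estimator has three regimes.*

*(i) Stable, $\theta<0$. As $\tau\to\infty$, $\Sigma_\tau$ increases to $\Sigma_\infty=\Sigma((2\lambda I-M)^{-1}b)$. The estimator is $n^{1/2}$-consistent along every sequence $t\le T$. If $\gamma=1$ and the noise variance is constant, then $\Sigma_\infty\succeq2\Sigma_0$.*

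*(ii) Critical, $\theta=0$. Here $\Sigma_\tau\asymp(1+\tau)I$.*

*(iii) Unstable, $\theta>0$. Here $\Sigma_\tau\asymp e^{\theta\tau}I$. Put $t^*=\theta^{-1}n\log n$. Along any sequence $t\le T$,*

$$|\hat\beta_t-\beta_{0t}|\overset{p}{\to}\begin{cases}0&\text{if }(t-t^*)/n\to-\infty,\\ \infty&\text{if }(t-t^*)/n\to+\infty.\end{cases}$$

The standard errors track this growth, even after the estimator has diverged. Fix $\alpha\in(0,1)$ and a unit vector $a\in\mathbb R^d$. Let $c_{T,\alpha}$ solve $\{2\Phi(c)-1\}^T=1-\alpha$, which is the critical value of Šidák (1967).

**Theorem 3.** *Under Conditions 1–4, for every value of $\theta$, the sequential estimator satisfies*

$$P\Big\{|a^\top(\hat\beta_t-\beta_{0t})|\le c_{T,\alpha}\,(a^\top\hat\Sigma_ta/n)^{1/2}\ \text{ for all }t\le T\Big\}\to1-\alpha.$$

*The pointwise Wald interval also has limiting coverage $1-\alpha$ along every sequence $t\le T$.*

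**Remark 2.** Under Condition 1 the oracle scores at distinct times are uncorrelated. The continuous limiting covariance assumed in Theorem 2 of Guo et al. (2025) is then unavailable, and the critical value must grow with $T$.

The only stabilizing term in (5) at $\gamma=1$ is $-2d_zq_z$. It is present because the same subjects are used at every step. To see this, take an independent second sample of $n$ subjects and compute its carryover from the first sample's estimates. Let $Q_{zt}^{o}$ be the analogue of $Q_{zt}$ in this held-out sample.

**Proposition 2.** *Under Conditions 1–4 with $\eta=0$, $\lambda<\infty$ and $t/n\to\tau<\infty$,*

$$Q_{zt}^{o}\overset{p}{\to}\int_0^\tau e^{-2\lambda(\tau-u)}\operatorname{tr}(K_z\Sigma_u)\,du.$$

At $\gamma=1$ this limit is at least $b_z\tau$, so it is unbounded in $\tau$ even in the stable regime. This is an obstacle to applying data splitting, an extension raised by Guo et al. (2025), to the carryover term.

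The feedback estimator avoids the accumulation altogether.

**Theorem 4.** *Under Conditions 1, 2(a,b) and 3, there is $c>0$ such that, for any sequence $\gamma\in(0,1]$, the feedback estimator satisfies*

$$\max_{t\le T}\big|n^{1/2}(\hat\beta_t-\beta_{0t})-n^{1/2}J^{-1}\mathbb P_n[V_tX_tW_t]\big|=O_p(n^{-c}).$$

*Hence $n^{1/2}(\hat\beta_t-\beta_{0t})\overset{d}{\to}N(0,\Sigma_0)$ along every sequence $t\le T$. The conclusions of Theorem 3 also hold, and $\max_{t\le T}|\hat\Sigma_t-\Sigma_0|\overset{p}{\to}0$.*

## 5 Examples

Take one stratum and constant noise variance, and put $\rho=\operatorname{tr}(J^{-1}K_1)$. Then (5) gives

$$\theta=\rho-2d-2\lambda,\qquad\Sigma_\tau=\Big(1+\rho\,\frac{e^{\theta\tau}-1}{\theta}\Big)\Sigma_0,\tag{6}$$

where the fraction is read as $\tau$ if $\theta=0$. We set $\gamma=1$ in both cases below.

**Case I: an observational study with a scalar effect.** Let $X=1$ and $R^2=\operatorname{Var}\{\pi_0(U)\}/\operatorname{Var}(A)$. Then $\rho=1/(1-R^2)$, so the estimator is stable exactly when

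$$R^2<1/2.$$

In that case the limiting variance inflation is $2(1-R^2)/(1-2R^2)$. It equals 2 when the propensity score is constant, so the constant in Theorem 2(i) is sharp.

**Case II: a micro-randomized trial with time-varying modifiers.** Let $\pi_0\equiv p$. Since $\rho$ is invariant under invertible linear changes of $X$, we may take the last $d-1$ coordinates to have mean zero and identity covariance. Then $J=p(1-p)I$ and $K_1=\operatorname{diag}\{p(1-p),p,\dots,p\}$. Hence $\rho=1+(d-1)/(1-p)$, and the estimator is stable exactly when

$$p<\frac{d}{2d-1}.$$

Instability therefore occurs even without confounding. Table 1 evaluates (6) for $d=5$. The designs $p=0.2$ and $p=0.8$ have the same fixed-horizon variance, yet their limiting variances differ by a factor of about 200 at $t=n/2$.

**Table 1.** Limiting variance inflation of the sequential estimator in Case II, computed from (6). For the feedback estimator the inflation factor is 1.

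| $p$ | $\theta$ | $\tau=0.1$ | $\tau=0.5$ | $\tau=1$ | $\tau\to\infty$ |
|---|---|---|---|---|---|
| 0.2 | −4 | 1.49 | 2.30 | 2.47 | 2.5 |
| 0.5 | −1 | 1.86 | 4.54 | 6.69 | 10 |
| 0.6 | 1 | 2.16 | 8.14 | 19.9 | $\infty$ |
| 0.8 | 11 | 4.83 | 466 | $1.1\times10^5$ | $\infty$ |

## 6 Discussion

Orthogonality controls each step of the sequential procedure, but the remaining second-order effects accumulate over $n$ steps. The resulting growth rate depends only on $n(1-\gamma)$ and the joint law of covariates and treatment at one time point. It does not involve the effects, the noise or the serial correlation of the covariates, so it can be computed when a trial is designed.

Our conditions are stronger than the marginal formulation of the CUMM model. They require finitely many baseline strata and stationary mixing covariates, and they exclude unobserved persistent subject effects. We also treat $\gamma$ as known. In the critical regime we identify the variance only up to time $n^{1+c_1}$, although Theorem 3 holds at all polynomial horizons. The results are asymptotic, and we have not studied their finite-sample accuracy.

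---

# Supplementary Materials

## Appendix A

Unless stated otherwise, bounds on random quantities hold simultaneously for all $t\le T$ and all other indices, on an event whose probability tends to one. Implied constants are nonrandom. Put $\ell=\log n$ and $m=\lceil\ell^2\rceil$. We write $\epsilon=n^{-c}$, where $c>0$ may be decreased finitely many times, so that $\epsilon$ absorbs powers of $\ell$. For $y\in\mathbb R^n$, let $\|y\|^2=\mathbb P_ny^2$ and $\|y\|_\infty=\max_i|y_i|$.

Set $D_t=0$ for $t\le1$ and $\mathcal F_t=\mathcal F_0$ for $t\le0$. Define

$$\mathcal H_t=\mathcal F_{t-m-1},\qquad\tilde D_t=\gamma'^{\,m}D_{t-m},\qquad s_t^2=1+\|D_t\|^2,\qquad\tilde s_t^2=1+\|\tilde D_t\|^2,$$

$$\xi_t=n^{1/2}J^{-1}\mathbb P_n[V_tX_t(W_t+\tilde D_t)].$$

Then $D_t$ is $\mathcal F_{t-1}$-measurable and $\tilde D_t$ is $\mathcal H_t$-measurable. Subjects are conditionally independent given $\mathcal H_t$, and also given $\mathcal G_t$. Each summand of $\xi_t$ has mean zero given $\mathcal G_t$. For bounded $f$, Conditions 1(a) and 2(b) give

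$$E\{f(U_{it},A_{it})\mid\mathcal H_t\}=E\{f(U_{it},A_{it})\mid Z_i\}+O(n^{-2}\|f\|_\infty).\tag{S.1}$$

We bound every error relative to $s_t$, so no prior bound on $D_t$ is needed.

**Proof of Proposition 1.** By (1), $\hat W_t=W_t+D_t-\Delta_t-B_te_t$. Substitution into Step 2 gives (3). Subtracting (2) from $C_{t+1}=\gamma(C_t+B_t\beta_{0t})$ and applying $\Pi$ gives (4). □

### A.1 A single time point

This subsection uses Conditions 1, 2(a,b) and 3. It allows either value of $\eta$ and any $\gamma\in(0,1]$.

Let $\mathcal K_0$ consist of the functions $g(z)+\vartheta\{f(u)-f'(u)\}$ with $\|g\|_\infty\le L_0$, $\vartheta\in[0,1]$ and $f,f'\in\mathcal M$. Here $L_0\ge1$ is a sufficiently large constant. Let $\mathcal K$ consist of products of at most six factors, each of which lies in $\mathcal K_0$ or is one of $A$, $1-A$, $V$, $\pi_0(U)$ or a coordinate of $X$. Both classes are uniformly bounded and have entropy $O(\delta^{-v})$. Their members are evaluated at $(U_t,A_t)$.

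**Lemma 1.** *The following hold uniformly over $f\in\mathcal K$.*

*(a) $|\mathbb P_nf-Ef|\le\ell n^{-1/2}$ and $\|W_t\|=O(1)$.*

*(b) $|\mathbb P_n[fW_t]|\le\ell n^{-1/2}$ and $|\mathbb P_n[f\tilde D_t]|\le\ell n^{-1/2}\|\tilde D_t\|$. If $\|f\|_\infty\le n^{-1/5}$, then $\ell$ may be replaced by $\epsilon$.*

*(c) If $f\in\mathcal K_0$ and $\|f(U_t)\|\le n^{-1/5}$, then $|\mathbb P_n[V_tX_tf]|\le\epsilon n^{-1/2}$.*

*(d) $|\mathbb P_{n,z}[V_tX_t(D_t-\tilde D_t)]|\le\ell n^{-1/2}\|D_t-\tilde D_t\|$ and $|\mathbb P_n[D_tW_t]|\le\ell n^{-1/2}\|D_t\|$.*

*Proof.* We use the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Suppose the increments of a process have sub-Gaussian norm at most $K$ times a metric, and the index set has diameter $\delta$. Then, with probability at least $1-2e^{-u^2}$, the oscillation of the process is at most a constant times

$$K\Big\{\int_0^\delta\sqrt{\log N(x)}\,dx+u\delta\Big\}.$$

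For our classes the integral is $O(\delta^{1-v/2})$. We take $u=\ell^{3/4}$, which permits a union bound over $t\le T$. Each index set contains the zero function.

For (a), use the supremum metric and $K=O(n^{-1/2})$. The bound on $\|W_t\|$ is Bernstein's inequality. In particular, the stratum proportions are $p_z+O(\ell n^{-1/2})$.

For (b), condition on $\mathcal H_t$ and apply the inequality to the centered processes, with $K=O(n^{-1/2})$ and $K=O(n^{-1/2}\|\tilde D_t\|)$ respectively. The first process has conditional mean zero. The second has conditional mean $O(n^{-2}\|\tilde D_t\|)$, by (S.1) and because $\tilde D_t$ sums to zero in each stratum.

For (c), condition on $\mathcal G_t$ and use the metric $\|f(U_t)-f'(U_t)\|$, which the supremum metric dominates. Part (d) is the sub-Gaussian tail bound, conditional on $\mathcal G_t$. □

**Lemma 2.** *We have $\Delta_t/s_t\in\mathcal K_0$, $\|\Delta_t\|=O(\ell^2n^{-1/4}s_t)$, $\hat J_t=J+O(n^{-1/4})$, and*

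$$\|D_{t+1}-\gamma'D_t\|\le\gamma'\ell^2n^{-1/2}s_t,\tag{S.2}$$

$$\|D_t-\tilde D_t\|+\sup_{f\in\mathcal K}|\mathbb P_n[fD_t]|=O(\ell^4n^{-1/2}s_t),\tag{S.3}$$

$$n^{1/2}e_t=\xi_t+O(\epsilon s_t),\qquad|\xi_t|=O(\ell s_t).\tag{S.4}$$

*Proof.* Work on the events of Lemma 1 and Condition 3, which give the claim about $\hat J_t$. We argue by induction, assuming (S.2) at all times before $t$.

**Step 1: the lagged error.** For $k<t$, the triangle inequality and (S.2) give $s_{k+1}\ge\gamma'(1-\ell^2n^{-1/2})s_k$. Hence $\gamma'^{\,t-k}s_k\le2s_t$ for $t-m\le k\le t$. Summing the last $m$ increments gives

$$\|D_t-\tilde D_t\|\le\ell^2n^{-1/2}\sum_{k=t-m}^{t-1}\gamma'^{\,t-k}s_k\le2m\ell^2n^{-1/2}s_t.$$

Thus $s_t/2\le\tilde s_t\le2s_t$, and (S.3) follows from Lemma 1(b).

**Step 2: the nuisance fit.** Write $\Delta_t=g+(f-\mu_{0t})$ with $f\in\mathcal M$. The normal equations for the stratum intercepts are

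$$\mathbb P_{n,z}[(1-A_t)(W_t+D_t-\Delta_t)]=0.$$

Since $\mathbb P_{n,z}(1-A_t)\ge p_a/2$, they give $\|g\|_\infty=O(s_t)$ with a constant that does not depend on $L_0$. So $\Delta_t/s_t\in\mathcal K_0$.

Comparing the least squares criterion at $\hat\mu_t$ and at $\mu_t^*$, and using Lemma 1(b) and (S.3), we obtain

$$\mathbb P_n[(1-A_t)\Delta_t^2]\le2\,\mathbb P_n[(1-A_t)\Delta_t(W_t+D_t)]=O(\ell^4n^{-1/2}s_t^2).$$

For every $f\in\mathcal K_0$, Lemma 1(a) and Condition 1(a) give

$$\mathbb P_nf^2\le p_a^{-1}\mathbb P_n[(1-A_t)f^2]+O(\ell n^{-1/2}).$$

Taking $f=\Delta_t/s_t$ proves the bound on $\|\Delta_t\|$.

**Step 3: the score.** Put $\delta_t=\hat\pi_t-\pi_0\in\mathcal K_0$. The average in (3) equals $n^{-1/2}J\xi_t$ plus

$$\mathbb P_n[V_tX_t(D_t-\tilde D_t)]-\mathbb P_n[V_tX_t\Delta_t]-\mathbb P_n[\delta_tX_t(W_t+\tilde D_t)]-\mathbb P_n[\delta_tX_t(D_t-\tilde D_t-\Delta_t)].$$

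The first three terms are $O(\epsilon n^{-1/2}s_t)$ by Lemma 1(d), (c) and (b), respectively. The fourth is $O(n^{-1/4-c_0}\ell^2n^{-1/4}s_t)$. Lemma 1(b) also bounds $\xi_t$. This proves (S.4).

Finally, (4) bounds the left side of (S.2) by

$$O\{\gamma'|e_t|+\gamma\eta(\|W_t\|+\|\Delta_t\|)\}=O(\gamma'\ell n^{-1/2}s_t).$$

This closes the induction for large $n$. □

Conditional independence, (S.1) and (S.3) now give

$$E(\xi_t\xi_t^\top\mid\mathcal H_t)=\Sigma(Q_t)+O(\epsilon s_t^2).\tag{S.5}$$

### A.2 Blocks of $n$ time points

**Lemma 3.** *Fix $h\in\{1,2\}$. Let $\zeta_t$ be $\mathcal F_t$-measurable, with $E(\zeta_t\mid\mathcal H_t)=0$. Suppose that $\{E(|\zeta_t|^p\mid\mathcal H_t)\}^{1/p}\le L_p\ell^5\tilde s_t^{\,h}$ almost surely, for every $p\ge2$. Then, for $r\ge1$, $k\le n$ and bounded nonrandom weights $w_t$, the inequality*

$$\Big|\sum_{t=r}^{r+k-1}w_t\zeta_t1\{\tilde s_t\le\ell s_r\}\Big|\le n^{2/3}s_r^h$$

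*fails with probability $O(n^{-p})$ for every $p$, uniformly in $r$ and $k$.*

*Proof.* Divide each summand by $s_r^h$. It then has $L^p$ norm $O(\ell^7)$, so the first $m$ summands contribute $O(\ell^9)$.

For $t\ge r+m$, both $s_r$ and the indicator are $\mathcal H_t$-measurable. The remaining summands are therefore martingale differences along each residue class modulo $m+1$. By Burkholder's inequality, the whole sum has $L^p$ norm $O(\ell^9n^{1/2})$. Markov's inequality with $p$ large completes the proof. □

**Lemma 4.** *Let $\eta=0$, $R=\gamma^2(I+M/n)$ and $d_*=\min_zd_z$. For $r\ge1$ and $0\le k\le n$ with $r+k\le T$,*

$$Q_{r+k}=R^kQ_r+\frac{\gamma^2}{n}\sum_{j=0}^{k-1}R^jb+O(\epsilon s_r^2),\tag{S.6}$$

$$\|D_{r+k}\|_\infty\le e^{-d_*k/n}\|D_r\|_\infty+O(\epsilon n^{1/2}s_r).\tag{S.7}$$

*Proof.* We set the noise variables below to zero outside the $\mathcal F_0$-event that each stratum has at least $np_z/2$ subjects.

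**Step 1: the drift.** By (4),

$$Q_{z,t+1}=\gamma^2\{Q_{zt}-2\,\mathbb P_{n,z}[D_tB_t]^\top e_t+e_t^\top\hat K_{zt}e_t\},$$

where $\hat K_{zt}=K_z+O(\epsilon)$ is the empirical covariance of $B_t$ in stratum $z$.

Use the decomposition $B_t=V_tX_t+\pi_0(U_t)X_t$, and define

$$N_{zt}=n^{1/2}\mathbb P_{n,z}[\tilde D_tV_tX_t],\qquad N'_{zt}=n^{1/2}\mathbb P_{n,z}[D_t\pi_0(U_t)X_t].$$

Replace $N'_{zt}$ by zero if its norm exceeds $\ell^5\tilde s_t$. By (S.3), with probability tending to one this never happens. Lemma 1(d), (S.3) and (S.4) give

$$Q_{z,t+1}=\gamma^2\{Q_{zt}+n^{-1}\chi_{zt}+O(\epsilon n^{-1}s_t^2)\},\qquad\chi_{zt}=\xi_t^\top K_z\xi_t-2(N_{zt}+N'_{zt})^\top\xi_t.$$

The variable $N'_{zt}$ is $\mathcal G_t$-measurable, so $E(N_{zt}'^{\top}\xi_t\mid\mathcal H_t)=0$. This is why serial dependence of the covariates does not enter the drift.

In $N_{zt}^\top\xi_t$, only products from the same subject have nonzero conditional mean. By (S.1) and (S.3),

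$$E(N_{zt}^\top\xi_t\mid\mathcal H_t)=\mathbb P_{n,z}\big[\tilde D_t^2\,E(V_t^2X_t^\top J^{-1}X_t\mid\mathcal H_t)\big]=d_zQ_{zt}+O(\epsilon s_t^2).\tag{S.8}$$

Together with (S.5), this gives $E(\chi_t\mid\mathcal H_t)=MQ_t+b+O(\epsilon s_t^2)$. With $\zeta_t=\chi_t-E(\chi_t\mid\mathcal H_t)$, we obtain

$$Q_{t+1}=RQ_t+\gamma^2n^{-1}\{b+\zeta_t+O(\epsilon s_t^2)\}.\tag{S.9}$$

**Step 2: summation.** Given $\mathcal H_t$, the vectors $\xi_t$ and $N_{zt}$ are sub-Gaussian with scale $O(\tilde s_t)$, and $|N'_{zt}|\le\ell^5\tilde s_t$. So each coordinate of $\zeta_t$ satisfies the hypotheses of Lemma 3 with $h=2$. The entries of $R^j$ are bounded for $j\le n$. We use them as weights and take a union bound over $r$ and $k$.

Suppose that $s_t\le\ell s_r/2$ for $r\le t<r+k$. Then all indicators in Lemma 3 equal one. Iterating (S.9) gives (S.6), with error $O\{(n^{-1/3}+\ell^2\epsilon)s_r^2\}$. This implies $s_{r+k}=O(s_r)$, which is at most $\ell s_r/2$ for large $n$. Induction on $k$ proves (S.6), and shows that $s_{r+k}=O(s_r)$ for all $k\le n$.

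**Step 3: individual subjects.** For subject $i$ in stratum $z$, put $\chi'_{it}=\{B_{it}-E(B_{it}\mid Z_i)\}^\top\xi_t$. By (4), Lemma 1(a) and (S.4),

$$D_{i,t+1}=\gamma\{D_{it}-n^{-1/2}\chi'_{it}+O(\epsilon n^{-1/2}s_t)\}.$$

The factor multiplying $\xi_t$ is $V_{it}X_{it}$ plus a $\mathcal G_t$-measurable vector. As in (S.8),

$$E(\chi'_{it}\mid\mathcal H_t)=n^{-1/2}\tilde D_{it}\{d_z+O(n^{-2})\}=n^{-1/2}d_zD_{it}+O(\epsilon s_t).$$

The last equality uses $n^{-1/2}|D_{it}-\tilde D_{it}|\le\|D_t-\tilde D_t\|$. With $\zeta'_{it}=\chi'_{it}-E(\chi'_{it}\mid\mathcal H_t)$, it follows that

$$D_{i,t+1}=\gamma\{(1-d_z/n)D_{it}-n^{-1/2}\zeta'_{it}+O(\epsilon n^{-1/2}s_t)\}.$$

Iterate this recursion and apply Lemma 3 with $h=1$, taking a union bound over $i,z,r,k$. The noise contributes $O(n^{1/6}s_r)$ and the remainders contribute $O(\epsilon n^{1/2}s_r)$. This proves (S.7). □

### A.3 The whole horizon

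**Lemma 5.** *Let $\eta=0$ and assume Conditions 1–4. Then the first conclusion of Theorem 1 holds. For every $\theta$ and all $t\le T$,*

$$\Sigma(Q_t)\asymp s_t^2I,\qquad\|\tilde D_t\|_\infty=O(\epsilon n^{1/2}s_t).\tag{S.10}$$

*If $\theta>0$, then also*

$$\log s_t^2=\{\theta+O(\epsilon)\}\,t/n+O(1).\tag{S.11}$$

*Proof.* **Step 1: short memory.** Let $\lambda=\infty$. Since $|R^k|=O(\gamma^{2k})$ for $k\le n$, the sum term in (S.6) is $O[1/\{n(1-\gamma)\}]$. Therefore

$$|Q_{r+k}|\le O(\gamma^{2k})|Q_r|+o(1+|Q_r|).$$

As $Q_1=0$ and $\gamma^n\to0$, we get $\max_t|Q_t|=o(1)$. In Steps 2–4 we take $\lambda<\infty$.

**Step 2: the deterministic flow.** Since $K_z=J_z+\operatorname{Cov}\{\pi_0(U)X\mid Z=z\}$, for $z\ne z'$ we have

$$M_{zz'}\ge p_{z'}\|J_z^{1/2}J^{-1}J_{z'}^{1/2}\|_F^2\ge0.$$

The range of $J_z$ is the span of the support of $X$ in stratum $z$. If $M$ were reducible, the strata would split into two groups whose spans are orthogonal in the inner product given by $J^{-1}$. This contradicts Condition 2(c).

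Put $M_\lambda=M-2\lambda I$. By irreducibility, $e^{uM_\lambda}$ has positive entries for $u>0$. By the Perron–Frobenius theorem, there is a positive vector $w$ with $w^\top M_\lambda=\theta w^\top$. In the norm $|x|_w=\sum_zw_z|x_z|$ we have $|e^{uM_\lambda}x|_w\le e^{\theta u}|x|_w$, with equality for $x\ge0$. Hence

$$q(\tau)=\int_0^\tau e^{uM_\lambda}b\,du,\qquad|q(\tau)|_w=|b|_w\,\phi(\tau),\qquad\phi(\tau)=\int_0^\tau e^{\theta u}du.\tag{S.12}$$

Since $R^k=e^{kM_\lambda/n}+O(1/n)$ for $k\le n$, equation (S.6) becomes

$$Q_{r+k}=e^{kM_\lambda/n}Q_r+q(k/n)+O(\epsilon s_r^2).\tag{S.13}$$

The sequence $q(t/n)$ satisfies the same identity without error. Put $y_t=|Q_t|_w$, so that $1+y_t\asymp s_t^2$. Then (S.13) shows that $s_{r+k}\asymp s_r$ for $k\le n$.

**Step 3: comparison with the flow.** The errors $E_j=|Q_{1+jn}-q(j)|_w$ satisfy $E_0=0$ and

$$E_{j+1}\le\{e^\theta+O(\epsilon)\}E_j+O[\epsilon\{1+\phi(j)\}].$$

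If $\theta<0$, then $E_j=O(\epsilon)$ for all $j$.

If $\theta\ge0$, then $e^{\theta(j-i)}\{1+\phi(i)\}=O\{1+\phi(j)\}$ for $i\le j$. Hence $E_j=O[\epsilon j\{1+\phi(j)\}]$ for $j\le\epsilon^{-1/2}$.

Equation (S.13) extends these bounds to intermediate times. This proves the first conclusion of Theorem 1, with $n^{c_1}=\epsilon^{-1/2}$.

**Step 4: growth.** If $\theta\ge0$, equation (S.13) gives constants $0<c'<L'$ such that

$$(e^\theta-L'\epsilon)y_r+c'\le y_{r+n}\le(e^\theta+L'\epsilon)y_r+L'.$$

For $\theta>0$, iteration proves (S.11). For all $\theta\ge0$, it gives

$$s_r=O\big(e^{O(\epsilon)(t-r)/n}s_t\big),\qquad r\le t.\tag{S.14}$$

Moreover, $e^{M_\lambda}$ has positive entries. Applying (S.13) with $k=n$ therefore gives $1+\min_zQ_{zt}\asymp s_t^2$ for $t>n$.

**Step 5: proof of (S.10).** We have $s_t\asymp1$ if $t\le n$ or $\theta<0$, including the case $\lambda=\infty$. So (S.14) and $1+\min_zQ_{zt}\asymp s_t^2$ hold in every case. The first part of (S.10) follows from

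$$\Sigma(Q_t)\succeq\Sigma_0+(\min_zQ_{zt})J^{-1}.$$

Iterating (S.7) over blocks and using (S.14) gives

$$\|D_t\|_\infty=O\Big(\epsilon n^{1/2}s_t\sum_{j\ge0}e^{-\{d_*-O(\epsilon)\}j}\Big)=O(\epsilon n^{1/2}s_t).$$

Finally, $\|D_t-\tilde D_t\|_\infty=O(\ell^4s_t)$ by (S.3). □

### A.4 Proofs of the main results

We prove Theorem 3 first, since the other proofs use its normal approximation.

**Proof of Theorem 3.** The argument uses only Section A.1 and (S.10).

**Step 1: variance estimation.** Put $\Sigma_t^*=\operatorname{Cov}(\xi_t\mid\mathcal G_t)$ and $F_{it}=V_{it}^2(W_{it}+\tilde D_{it})^2X_{it}X_{it}^\top$. Given $\mathcal H_t$, the $F_{it}$ are independent, with sub-exponential entries of scale $O(1+\tilde D_{it}^2)$. The same is true of the matrices $E(F_{it}\mid\mathcal G_t)$.

By Bernstein's inequality and (S.10), the average of either family differs from $E(\mathbb P_nF_t\mid\mathcal H_t)$ by at most

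$$\frac{\ell^2}{n}\Big\{\sum_i(1+\tilde D_{it}^2)^2\Big\}^{1/2}\le\ell^2n^{-1/2}(1+\|\tilde D_t\|_\infty)\,\tilde s_t=O(\epsilon s_t^2).$$

Lemma 2 gives $\|\hat W_t-W_t-\tilde D_t\|=O(\epsilon s_t)$, and Condition 3 gives $\|\hat V_t-V_t\|_\infty=O(\epsilon)$. By the Cauchy–Schwarz inequality and (S.5),

$$\hat\Sigma_t=\Sigma(Q_t)+O(\epsilon s_t^2),\qquad\Sigma_t^*=\Sigma(Q_t)+O(\epsilon s_t^2).\tag{S.15}$$

Let $S_t=a^\top\xi_t/(a^\top\Sigma_t^*a)^{1/2}$. Equations (S.4), (S.10) and (S.15) yield

$$\frac{n^{1/2}a^\top e_t}{(a^\top\hat\Sigma_ta)^{1/2}}=S_t+O(\epsilon).\tag{S.16}$$

**Step 2: conditional tails.** We use the following case of Corollary 2.1 of Fan et al. (2013). Let independent centered variables $\omega_i$ have total variance one, and suppose that, for some $\varepsilon\in(0,1/2]$,

$$|E\omega_i^k|\le\tfrac12k!\,\varepsilon^{k-2}E\omega_i^2\qquad(k\ge3).$$

Then there is an absolute constant $c''>0$ such that, for $0\le x\le c''/(\varepsilon|\log\varepsilon|)$, each tail of $\sum_i\omega_i$ at level $x$ equals

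$$\{1-\Phi(x)\}\,e^{O(x^3\varepsilon)}\,[1+O\{(1+x)\varepsilon|\log\varepsilon|\}].$$

Let $\mathcal E_t\in\mathcal G_t$ be the event that $1+\|\tilde D_t\|_\infty\le\epsilon(n\,a^\top\Sigma_t^*a)^{1/2}$. For a small enough exponent in $\epsilon$, (S.10) and (S.15) show that all the $\mathcal E_t$ occur with probability tending to one.

On $\mathcal E_t$, we have $S_t=\sum_ic_iV_{it}(W_{it}+\tilde D_{it})$, with $\mathcal G_t$-measurable coefficients satisfying $|c_i|(1+|\tilde D_{it}|)=O(\epsilon)$. By Condition 1, the $i$th term has conditional standard deviation and sub-Gaussian norm both of order $|c_i|(1+|\tilde D_{it}|)$. The cited result therefore applies with $\varepsilon=O(\epsilon)$.

Outside $\mathcal E_t$, replace $S_t$ by an independent standard normal variable. Then, given $\mathcal G_t$ and $S_1,\dots,S_{t-1}$, each tail of $S_t$ equals $\{1-\Phi(x)\}\{1+o(1)\}$. This holds uniformly in $t$, in unit vectors $a$, and in $0\le x\le\ell$. With (S.16), it proves the pointwise claim.

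**Step 3: simultaneous coverage.** Put $\psi(x)=2\{1-\Phi(x)\}$. Successive conditioning gives

$$P\Big(\max_{t\le T}|S_t|\le x\Big)=[1-\psi(x)\{1+o(1)\}]^T,\qquad0\le x\le\ell.$$

We have $c_{T,\alpha}=O(\ell^{1/2})$, so shifting $c_{T,\alpha}$ by $O(\epsilon)$ changes $\psi$ by a factor $1+o(1)$. Also $T\psi(c_{T,\alpha})\le-\log(1-\alpha)$. The display therefore tends to $1-\alpha$ at $x=c_{T,\alpha}+O(\epsilon)$, and (S.16) completes the proof. □

**Proof of Theorem 1.** Lemma 5 gives the first conclusion. Together with (S.10) and (S.15), it implies that $a^\top\Sigma_t^*a/a^\top\Sigma_{t/n}a\to1$ in probability, uniformly over unit vectors $a$. The normal approximation for $S_t$ holds along any nonrandom sequence of such vectors. Equation (S.4) and the Cramér–Wold device give the second conclusion. □

**Proof of Theorem 2.** For $\tau\ge1$ we have $q(\tau)=e^{M_\lambda}q(\tau-1)+q(1)$, so the coordinates of $q(\tau)$ are comparable. By (S.12), $\Sigma_\tau\asymp\{1+\phi(\tau)\}I$. This gives the growth orders in (ii) and (iii).

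If $\theta<0$, then $q(\tau)$ increases to $q^\infty=(2\lambda I-M)^{-1}b$, and Theorem 1 gives $n^{1/2}$-consistency. Suppose in addition that $\lambda=0$ and the noise variance is a constant $\sigma^2$. Let $z$ minimize $q_z^\infty$. Then $\Sigma_\infty\succeq(\sigma^2+q_z^\infty)J^{-1}$. Since $K_z\succeq J_z$, the fixed-point equation for (5) gives

$$2d_zq_z^\infty=\operatorname{tr}(K_z\Sigma_\infty)\ge d_z(\sigma^2+q_z^\infty).$$

Thus $q_z^\infty\ge\sigma^2$, and $\Sigma_\infty\succeq2\sigma^2J^{-1}=2\Sigma_0$.

If $\theta>0$, equation (S.11) can be written as

$$\log(s_t^2/n)=\{\theta+O(\epsilon)\}(t-t^*)/n+O(1).$$

By (S.10), (S.15), (S.16) and the asymptotic normality of $S_t$, applied to each coordinate, both $n^{1/2}|e_t|/s_t$ and its reciprocal are bounded in probability. The two limits in (iii) follow. □

**Proof of Proposition 2.** Adjoin the second sample to the filtrations, and mark its quantities by a superscript $o$. Its error obeys $D_{t+1}^{o}=\gamma(D_t^{o}-\Pi^{o}B_t^{o}e_t)$.

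Redefine $s_t^2=1+\|D_t\|^2+\|D_t^{o}\|^2$, and redefine $\tilde s_t$ likewise. Lemma 1 holds in each sample. The induction in Lemma 2 applies to the stacked vector $(D_t,D_t^{o})$, because the new increment also has norm $O(\gamma|e_t|)$.

Now repeat Steps 1 and 2 of Lemma 4 for $(Q_t,Q_t^{o})$. The only change is in (S.8). The vectors $N_{zt}^{o}$ and $\xi_t$ are centered sums over disjoint sets of conditionally independent subjects, so their inner product has conditional mean zero. The block estimate therefore holds for system (5) augmented by

$$dq_z^{o}/d\tau=\operatorname{tr}\{K_z\Sigma(q)\}-2\lambda q_z^{o},\qquad q^{o}(0)=0.$$

Only a bounded number of blocks is needed, so the total error is $O(\epsilon)$. Solving the last equation gives the result. □

**Proof of Theorem 4.** Let $\eta=n^{-1/2}$ and $u_t=D_{t+1}-\gamma'D_t$. By (S.2), $\|u_t\|^2\le\ell^4s_t^2/n$. By (4) and $\Pi D_t=D_t$,

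$$\mathbb P_n[D_tu_t]=-\gamma'\,\mathbb P_n[D_tB_t]^\top e_t-\gamma\eta\,\mathbb P_n[D_tW_t]+\gamma\eta\,\mathbb P_n[D_t\Delta_t].$$

Each term is $O(\ell^5s_t^2/n)$. For the first, use (S.3) and (S.4). For the second, use Lemma 1(d). For the third, use (S.3) and $\Delta_t/s_t\in\mathcal K_0$. Since $\gamma'^2\le1-n^{-1/2}$,

$$\|D_{t+1}\|^2\le(1-n^{-1/2})\|D_t\|^2+O\{\ell^5n^{-1}(1+\|D_t\|^2)\}.$$

Starting from $D_1=0$, this gives $\max_{t\le T}\|D_t\|^2=O(\ell^5n^{-1/2})$.

By Lemma 1(b), the contribution of $\tilde D_t$ to $\xi_t$ is then $O(\epsilon)$. Equation (S.4) gives the uniform expansion, and the Lyapunov central limit theorem gives the normal limit.

Finally, (S.10) holds because $Q_t=O(\epsilon)$ and $\|\tilde D_t\|_\infty\le n^{1/2}\|\tilde D_t\|=O(\epsilon n^{1/2})$. The proof of Theorem 3 therefore applies, and (S.15) gives the uniform consistency of $\hat\Sigma_t$. □
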